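\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\cape}{\mathsf{CAPE}}
\newcommand{\rcape}{\mathsf{rCAPE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Optimal Correlated Noise for Decentralized Private Estimation with Colluding, Missing and Faulty Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sites that cannot pool their records can estimate a joint mean from one noisy message each, provided that their noise is correlated in advance. The privacy theorem of Imtiaz et al.\ for this approach assumes that all $S$ sites follow the protocol and that fewer than a third collude. We remove both assumptions, without computational cryptography, and determine the cost of missing and faulty sites. Suppose that $h$ sites do not collude. For $h\le S/2$ and any number of lost messages, we find the exact minimum variance of an unbiased estimate under Gaussian differential privacy, over all methods of noise generation and decoding. If $b$ sites behave arbitrarily, our protocol has privacy noise of order $S/h+b$ times the pooled variance, and we prove a matching lower bound. Protocols built on pairwise masks pay the product of these two terms, which can be larger by a factor of order $\sqrt S$.
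\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsortia} in neuroimaging and other health fields often need averages, such as gradients or covariances, over records held at many sites. If each of $S$ sites protects its summary with independent noise, the variance is $S$ times what a trusted holder of the pooled data would need. Imtiaz et al.~\cite{cape} reduce this loss with their $\cape$ protocol. The sites first use a secure sum to prepare noise that largely cancels, and then each sends one message. Theorem~1 of~\cite{cape} states a privacy guarantee when all parties follow the protocol and at most $\lceil S/3\rceil-1$ sites collude afterwards.

Cancellation is fragile. A lost message leaves some noise uncancelled, and a single faulty site can falsify the secure sum. Later protocols avoid that sum by giving each pair of sites a mask that one adds and the other subtracts~\cite{gopa,decor,cordp,cafcor}. However, a mask shared with a colluder hides nothing, so the masks must grow with the coalition. Every lost message then costs more. We show that the costs of collusion and of failure need only be added, and that neither can be avoided.

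\noindent\textbf{Our Contribution.} We give a robust protocol, $\rcape$, which keeps the single data-dependent message of $\cape$. Let $S_C$ sites collude, put $h=S-S_C$, and let $\sigma^2$ be the noise variance per coordinate of the pooled Gaussian mechanism for a sum in $\mathbb R^D$.
\begin{itemize}
\item The protocol is private for every $S_C\le S-1$, even if the aggregator and the colluders deviate arbitrarily and have unlimited computing power (Theorem~\ref{thm:privacy}).
\item Suppose $p$ messages are lost and $u=S-p$ arrive. For $h\le S/2$, the infimum of the mean squared error over all unbiased one-round protocols is $D\sigma^2\Phi_h(u)$, where
\begin{equation}\label{eq:phi}
\Phi_h(u)=\begin{cases}u,&uh\le S,\\[1mm]
\dfrac{u}{Sh}\Big(\sqrt u+\sqrt{(h-1)p}\Big)^2,&uh>S.\end{cases}
\end{equation}
For $h>S/2$ this value is achievable, and is optimal up to a factor that is at most $2$ and tends to $1$ as $p$ grows (Theorem~\ref{thm:drop}).
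\item Suppose each site has $n$ records and $b$ sites behave arbitrarily, also during noise generation. Under a mild condition on $n$ or $D$, the optimal mean squared error has order
\[
\min\big\{S^2n^2,\ (S/h+b)D\sigma^2+b^2n^2\big\}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). No relation between $b$ and $h$ is required.
\end{itemize}
When nobody deviates, our site estimates have the same law as those of $\cape$ with its two variances retuned. The new elements are the proof that this law is optimal under dropouts and a way to generate the noise when sites deviate.

\noindent\textbf{Related Work.} Distributed noise generation goes back to Dwork et al.~\cite{odo}. The overhead $S/h$ without failures is familiar~\cite{gopa}, and Ghazi et al.~\cite{trust} prove lower bounds of this kind from disjoint honest sets. The closest work is CorDP-DME, by Vithana et al.~\cite{cordp}. They optimize pairwise Gaussian masks against dropouts and collusion. Their converse treats Gaussian noise without collusion, whereas Theorem~\ref{thm:drop} allows collusion and arbitrary protocols. Allouah et al.~\cite{cafcor} combine pairwise masks with robust aggregation. Pathegama et al.~\cite{pathegama} attain the pooled cost under pure differential privacy and leave secure generation of their noise open. Cheu et al.~\cite{csu} study faulty parties in the local model.

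Further rounds or stronger assumptions give other remedies. Secure aggregation~\cite{secagg} repairs dropouts with more data-dependent rounds, general secure computation applies with a large enough honest majority~\cite{bgw}, and GOPA~\cite{gopa} verifies sites with computational commitments. Anonymous broadcast and voting can be made fault tolerant interactively without an honest majority~\cite{pw}.

We borrow several tools. Opening test runs and deleting disputed links comes from~\cite{chaum,dispute}, and our decoder uses the resilience criterion of~\cite{resilience}. The lower bounds use conditional independence given a transcript as in~\cite{twoparty}, the spectrum of the Kneser graph~\cite{lovasz}, and the fingerprinting method~\cite{trace}.

\section{Data and Privacy Model}
\noindent\textbf{Notation.} We write $[S]=\{1,\dots,S\}$, $\|\cdot\|$ for the Euclidean norm, and $Q$ for the standard normal tail. The letters $c,C$ without subscripts are positive absolute constants.

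\noindent\textbf{The Decentralized Data Problem.} Each of $S\ge2$ sites holds $n$ records in the unit ball of $\mathbb R^D$, for instance clipped gradients. Let $N=Sn$, let $a_s$ be the sum of the records at site $s$, and put $a_U=\sum_{s\in U}a_s$. We estimate sums, from which means follow by scaling. The privacy theorem and the upper bounds also hold when sites have unequal numbers of records, at most $n$ each.

The parties are the sites and an aggregator. They have independent private coins, private pairwise channels, and a public board that shows everyone the same posts. A \emph{one-round protocol} starts with an offline phase, which may be any finite interaction that does not use the data. Each site then sends the aggregator one message, computed from its data and its offline view.

\subsection{Definitions}
\begin{Def}[Gaussian differential privacy~\cite{gdp}]
A pair of laws is $\mu$-GDP if it is the image of $(\mathcal N(0,1),\mathcal N(\mu,1))$ under a common randomized map.
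\end{Def}

A \emph{coalition} consists of the aggregator and a fixed set of at most $S_C$ sites. The other sites are \emph{honest}. The coalition's view contains its data, its coins, the board and all messages it receives.

\begin{Def}\label{def:private}
A protocol is $(\sigma,\eta)$-private if the following holds for every coalition. When one record at an honest site changes by a vector $v$, the two laws of the view can be written as $(1-\eta')P_j+\eta'P_j'$, $j=0,1$, with $\eta'\le\eta$ and with $(P_0,P_1)$ being $(\|v\|/\sigma)$-GDP.
\end{Def}

For $\eta=0$ this is the guarantee obtained by adding $\mathcal N(0,\sigma^2I)$ to the pooled sum. Put $\mu=2/\sigma$. By~\cite{gdp}, Definition~\ref{def:private} implies $(\epsilon,\delta)$-differential privacy for every $\epsilon\ge0$, with
\begin{equation}\label{eq:delta}
\delta=Q\Big(\frac\epsilon\mu-\frac\mu2\Big)-e^\epsilon Q\Big(\frac\epsilon\mu+\frac\mu2\Big)+\eta .
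\end{equation}

\section{Robust Correlation Assisted Private Estimation}

\begin{algorithm}[t]
\caption{Generate one noise instance}\label{alg:instance}
\begin{algorithmic}[1]
\Require Dealers $\mathcal K$, holders $\mathcal A$, links $\mathcal L\subseteq\mathcal K\times\mathcal A$; variances $\tau^2,\nu^2,\omega^2$
\State Every site $s$ draws $e_s\sim\mathcal N(0,\tau^2I)$
\State For each $(k,s)\in\mathcal L$, holder $s$ draws a pad $w_{ks}\sim\mathcal N(0,\omega^2I)$ and sends it privately to dealer $k$
\State Each dealer $k$ draws $g_k\sim\mathcal N(0,\nu^2I)$ and posts $c_k=g_k+\sum_s w_{ks}$
\State The aggregator posts independent uniform signs $\xi_k$, $k\in\mathcal K$
\State Each holder $s$ posts $m_s=e_s-\sum_k\xi_kw_{ks}$
\State \Return $z=\sum_{s\in\mathcal A}m_s+\sum_{k\in\mathcal K}\xi_kc_k$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Audited noise generation}\label{alg:audit}
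\begin{algorithmic}[1]
\Require $M$; $L=\max\{\tau,\nu,\omega\}\sqrt D\,M^{1/8}$; $\gamma=D\tau^2/S^4$
\State $\mathcal K\gets[S]$, $\mathcal A\gets[S]$, $\mathcal L\gets[S]^2$
\State Start an epoch: run $M$ pairs of independent instances of Algorithm~\ref{alg:instance} in lockstep\label{step:epoch}
\State The aggregator opens a random member of each pair: both ends of every link post its pad
\State If one of the rules R1--R4 fires, apply the first such rule once and go to Step~\ref{step:epoch}
\State \Return an unopened instance of this epoch, picked uniformly by the aggregator
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Trust/Collusion Model.} For privacy, the coalition may deviate arbitrarily. For accuracy, the aggregator follows the protocol while some sites fail, in the ways specified below. Our lower bounds assume privacy only against coalitions that follow the protocol.

\noindent\textbf{Correlated Noise.} A site has two roles in Algorithm~\ref{alg:instance}. As a \emph{dealer} it supplies a small noise term $g_k$ that protects everybody. As a \emph{holder} it enters its local noise $e_s$ into a public total, so that this noise can later be cancelled. Sums of pads run over existing links, and so
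\begin{equation}\label{eq:z}
z=\sum_{s\in\mathcal A}e_s+\sum_{k\in\mathcal K}\xi_kg_k .
\end{equation}

\noindent\textbf{Detailed Description of the Protocol.} The offline phase of $\rcape$ produces one instance. The \emph{basic} version runs Algorithm~\ref{alg:instance} once, with $\mathcal K=\mathcal A=[S]$ and $\mathcal L=[S]^2$. The \emph{audited} version runs Algorithm~\ref{alg:audit}. In both versions every site, holder or not, then sends
\[
y_s=a_s+e_s .
\]
Missing or malformed offline messages are replaced by fixed valid defaults.

In the audit, $\av$ denotes the average over the $M$ opened instances. The first rule is:
\begin{itemize}
\item[R1.] If the two ends of a link post different pads, delete the link.
\end{itemize}
If R1 does not fire, everyone computes the claimed values $g_k=c_k-\sum_sw_{ks}$ and $e_s=m_s+\sum_k\xi_kw_{ks}$ of each opened instance. The other rules are:
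\begin{itemize}
\item[R2.] If $\av\|g_k\|^2>4D\nu^2$, or an opened $g_k$ has norm above $L$, remove $k$ from $\mathcal K$.
\item[R3.] If $\av\|e_s\|^2>4D\tau^2$, or an opened $w_{ks}$ has norm above $L$, remove $s$ from $\mathcal A$.
\item[R4.] If one of the averages
\begin{align*}
&\av\ip{e_s}{e_{s'}}&&(s\ne s'),\\
&\av\xi_k\xi_l\ip{w_{ks}}{w_{ls'}},\quad\av\xi_k\xi_l\ip{w_{ks}}{c_l}&&(k\ne l)
\end{align*}
exceeds $\gamma$ in absolute value, remove from $\mathcal A$ the one or two holders $s,s'$ that appear in it.
\end{itemize}
Removing a role removes its links. Every restart deletes a link, a dealer or a holder, so there are at most $(S+1)^2$ epochs.

\begin{theorem}[Privacy of $\rcape$]\label{thm:privacy}
Let $0\le S_C\le S-1$ and $h=S-S_C$, and define $\sigma$ by
\begin{equation}\label{eq:sigma}
\frac1{\sigma^2}=\frac1{\tau^2}+\frac1{h\nu^2}+\frac1{h\omega^2}.
\end{equation}
Then $\rcape$ is $(\sigma,\eta)$-private against arbitrarily deviating coalitions. Here $\eta=0$ for the basic version, and $\eta=3M(S+1)^3e^{-M^{1/4}/4}$ for the audited version with $M\ge6^4$. In particular, the protocol satisfies~\eqref{eq:delta} for every $\epsilon\ge0$.
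\end{theorem}

\begin{Rem}
A coalition can frame an honest site under R4, for example by copying its noise. This is why the roles are separate. Losing the holder role harms nobody's privacy, and the dealer role is lost only on evidence that others cannot fabricate.
\end{Rem}

\begin{proof}
Fix the coalition's coins. The offline view does not depend on the honest data. Call it \emph{bad} if an honest dealer is removed, which cannot happen in the basic version.

When R2 is reached, the claimed $g_k$ of an honest dealer are its true values. So R2 can remove it only if, among all $2M$ instances of the epoch, the values $\|g_k\|^2$ sum to more than $4MD\nu^2$ or one exceeds $L^2$. We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr[\chi^2_d>xd]\le(xe^{1-x})^{d/2},\qquad x>1,
\end{equation}
whose right side is at most $e^{-x/4}$ for $x\ge6$. The probability in question is at most $(2/e)^{M}+2Me^{-M^{1/4}/4}$. A union bound over dealers and epochs gives $\Pr[\text{bad}]\le\eta$.

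Let $X$ list all Gaussian variables drawn by honest sites, scaled to unit variance. Every offline message that the coalition sees from an honest site is an affine function of $X$, with coefficients determined by the earlier view. By induction on the messages, the law of $X$ given the offline view is the standard Gaussian conditioned on the affine subspace defined by these observations.

Fix a view that is not bad, and let a record at honest site $i$ change by $v$. Suppose first that $i$ is a holder, and choose a set $H$ of $h$ honest sites. Each $k\in H$ is a dealer. The link $(k,i)$ is present, since R1 never fires between honest sites. In the instance that is used, make the translation
\[
e_i\mapsto e_i+v,\quad w_{ki}\mapsto w_{ki}+\frac{\xi_kv}h,\quad g_k\mapsto g_k-\frac{\xi_kv}h
\]
for all $k\in H$. This instance is unopened, and the translation changes no $c_k$, no $m_s$ and no pad known to the coalition. It is therefore parallel to the affine subspace. Its only effect on the online messages is to add $v$ to $y_i$. By~\eqref{eq:sigma}, its length in the coordinates of $X$ is $\|v\|/\sigma$. If $i$ is not a holder, translating $e_i$ alone has the same effect and a smaller length.

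Given the offline view, the two laws of the online messages are thus images, under one map, of two standard Gaussians whose means are at most $\|v\|/\sigma$ apart. They form a $(\|v\|/\sigma)$-GDP pair. Mixing over the common law of the offline view finishes the proof.
\end{proof}

\subsection{Utility Analysis}
In this subsection everybody follows the protocol, but only the messages from a set $U$ of $u=S-p\ge1$ sites arrive. The aggregator outputs $Y_U$. A protocol is \emph{unbiased} if $\E Y_U=a_U$ for all data and all $U$ of size $u$. Its \emph{error} is the supremum of $\E\|Y_U-a_U\|^2$ over the same choices.

\begin{lemma}\label{lem:variance}
Put $\alpha=\tau^2$ and $1/\beta=1/\tau^2+1/\nu^2$. In the basic version, define
\[
\hat a_s=y_s-\frac{\tau^2}{S(\tau^2+\nu^2)}\,z,\qquad Y_U=\sum_{s\in U}\hat a_s .
\]
This estimate is unbiased, with error $D\frac uS(p\alpha+u\beta)$. As $\omega\to\infty$, equation~\eqref{eq:sigma} becomes
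\begin{equation}\label{eq:tradeoff}
\frac1{\sigma^2}=\frac{h-1}{h\alpha}+\frac1{h\beta}.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:z}, each coordinate of $z$ has mean zero, variance $S(\tau^2+\nu^2)$, and covariance $u\tau^2$ with that of $\sum_{s\in U}e_s$. Since $\alpha-\beta=\tau^4/(\tau^2+\nu^2)$, each coordinate of $Y_U$ has variance $u\alpha-u^2(\alpha-\beta)/S$. Substituting $1/\nu^2=1/\beta-1/\alpha$ gives~\eqref{eq:tradeoff}.
\end{proof}

\begin{Rem}[The constant for $\cape$]
Let $\tau_0^2$ be the local variance of $\cape$, in units of sums. Given the coalition's offline view, the honest sites' noise has covariance $\tau_0^2(I-\mathbf 1\mathbf 1^\top/h)+(\tau_0^2/S)I$. Its exact privacy level is therefore~\eqref{eq:tradeoff} with $\alpha=(1+1/S)\tau_0^2$ and $\beta=\tau_0^2/S$, that is,
\[
\frac1{\sigma^2}=\frac{S}{(S+1)\tau_0^2}\cdot\frac{S+h}{h}.
\]
For $S_C=\lceil S/3\rceil-1$ the last factor tends to $5/2$. Equation~(1) of~\cite{cape} has in its place a factor tending to $1$, which understates the loss to a coalition using its whole view. Theorem~\ref{thm:privacy} extends the corrected guarantee.
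\end{Rem}

\begin{theorem}[Optimal error under dropouts]\label{thm:drop}
Let $R^*$ be the infimum of the error over all unbiased $(\sigma,0)$-private one-round protocols. If $h\le S/2$, then
\[
R^*=D\sigma^2\Phi_h(u).
\]
If $h>S/2$, then $D\sigma^2\Phi_S(u)\le R^*\le D\sigma^2\Phi_h(u)$, and
\[
\frac{\Phi_h(u)}{\Phi_S(u)}\le\Big(1+\frac{\sqrt2-1}{1+\sqrt p}\Big)^2 .
\]
In both cases the basic version of $\rcape$ approaches $D\sigma^2\Phi_h(u)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:drop}.
\end{proof}

\begin{Prop}[Improvement over pairwise masks]\label{prop:pair}
Suppose each site adds independent Gaussian noise of variance $v_0$, and each pair of sites shares a cancelling Gaussian mask of variance $v_1$. If this scheme is $(\sigma,0)$-private, then the sum of the received messages has error at least $D\sigma^2u\min\{1,p/h\}$.
\end{Prop}
\begin{proof}
A coalition can strip an honest message down to noise of variance $v_0+(h-1)v_1$, which must be at least $\sigma^2$. The error is $Du(v_0+pv_1)\ge Du\min\{1,p/h\}(v_0+hv_1)$.
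\end{proof}

For $h=p=\sqrt S$, pairwise masks thus have error at least $(S-\sqrt S)D\sigma^2$, which is no better than independent noise. In contrast, $\Phi_h(u)\le4\sqrt S$.

\section{Extension to Arbitrarily Faulty Sites}
Now an unknown fixed set $B$ of at most $b$ sites deviates arbitrarily in both phases, where $1\le b\le S/2$. These sites may know all the data and every random value drawn so far. With $G=[S]\setminus B$, the target is $a_G$. The \emph{robust error} is the supremum of the mean squared error over the data, the set $B$ and its strategies.

When $b\ge h$, the faulty set can be a possible honest set. A value that is hidden from all parties outside this set cannot also bind it, so verifiable secret sharing is unavailable. The audit instead forces the claimed noise terms to be nearly orthogonal on average. Their squared norms then add, as they would for independent noise.

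We use the audited version with
\begin{equation}\label{eq:params}
\tau^2=3\sigma^2,\qquad\nu^2=\omega^2=3\sigma^2/h,
\end{equation}
which satisfies~\eqref{eq:sigma}. The aggregator sets missing $y_s$ to zero. Among the sets $U$ of at least $S-b$ sites, it chooses one that minimizes
\[
\Lambda(U)=\max_{X\subseteq U,\ |X|\le b}\Big\|\sum_{s\in X}y_s\Big\|.
\]
It outputs the projection of $\sum_{s\in U}y_s-z$ onto the ball of radius $N$.

\begin{theorem}[Utility with faulty sites]\label{thm:upper}
Let $\eta\in(0,1)$. For some $M$ bounded by a polynomial in $S$, $N/\sigma$ and $\log(1/\eta)$, this protocol is $(\sigma,\eta)$-private and has robust error at most
\[
C\min\Big\{N^2,\ \Big(\frac Sh+b\Big)D\sigma^2+b^2n^2+b^2\sigma^2\log\frac{eS}b\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Lower bound with faulty sites]\label{thm:lower}
Let $\sigma\ge2$ and $\eta\le1/(2000DN\sigma^2)$. Every $(\sigma,\eta)$-private one-round protocol, biased or not, has robust error at least
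\[
c\min\Big\{N^2,\ \Big(\frac Sh+b\Big)D\sigma^2+b^2n^2\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bounds match whenever $n^2\ge\sigma^2\log(eS/b)$ or $D\ge b\log(eS/b)$. The term $b^2n^2$ is present even without privacy.

\section{Conclusion}
Correlated noise can be generated privately against any coalition and used in one round despite faulty sites. The cost of collusion adds to the cost of failure. For dropouts with at least half of the sites colluding, we found the exact constant among unbiased protocols.

Three limitations remain. The audit has polynomial but large cost, and the robust decoder takes time exponential in $b$. Theorems~\ref{thm:upper} and~\ref{thm:lower} can differ when both $n$ and $D$ are small. Finally, as in~\cite{cape}, we work with exact real numbers.

\appendices

\section{Proof of Theorem~\ref{thm:drop}}\label{app:drop}
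\noindent\textbf{Achievability.} By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(p\alpha+u\beta)\Big(\frac{h-1}\alpha+\frac1\beta\Big)\ge\Big(\sqrt{p(h-1)}+\sqrt u\Big)^2 .
\end{equation}
If $uh>S$, equality holds at $\beta/\alpha=\sqrt{p/(u(h-1))}<1$, understood as a limit when $p=0$. Every ratio in $(0,1)$ is available in Lemma~\ref{lem:variance}, so letting $\omega\to\infty$ gives the second case of~\eqref{eq:phi}. Letting $\beta/\alpha\to1$ gives the first.

Now let $h>S/2$. For $u=1$ we have $\Phi_h=\Phi_S=1$. For $u\ge2$,
\[
\sqrt{\Phi_h(u)}=\sqrt{u/S}\,\big(\sqrt{u/h}+\sqrt{(1-1/h)p}\big).
\]
The bound on the ratio follows from $u/h\le2u/S$, $1-1/h\le1-1/S$ and $(1-1/S)p\ge up/S$.

\noindent\textbf{Orthogonality.} For the lower bounds we consider an execution in which all parties follow the protocol and all messages arrive. The aggregator can then compute every $Y_U$ by ignoring some messages. Let $V_H$ be the view of the aggregator and the sites outside $H$.

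\begin{lemma}\label{lem:orth}
Suppose the sites' datasets are independent. Let $H,H'$ be disjoint, and let $\zeta,\zeta'$ be bounded mean-zero vector functions of the data in $H$ and in $H'$, respectively. Then $\psi=\E[\zeta\mid V_H]$ and $\psi'=\E[\zeta'\mid V_{H'}]$ satisfy $\E\ip\psi{\psi'}=0$.
\end{lemma}
\begin{proof}
Let $\Pi$ consist of the board and all messages between $H'$ and the other parties. The data and coins on the two sides of this cut start out independent. They remain independent given $\Pi$, because each successive message is a function of the earlier ones and of one side alone. Hence $\psi'=\E[\zeta'\mid\Pi]$. The sites in $H'$ know $\Pi$, so $\psi'$ is a function of $V_H$. Also $\zeta$ is a function of $V_{H'}$. Therefore $\E\ip\psi{\psi'}=\E\ip\zeta{\psi'}=\E\ip\zeta{\zeta'}=0$.
\end{proof}

\noindent\textbf{Converse.} It suffices to treat $h\le S/2$ and $h=S$, since the aggregator alone is always a coalition. Take an unbiased $(\sigma,0)$-private protocol with finite error $R$. Give site $s$ one record $t\zeta_s$ and otherwise zero records, where the $\zeta_s$ are independent and uniform on $\{\pm1\}^D$ and $0<t\le D^{-1/2}$. For random vectors write $(X,Y)=\E\ip XY/D$ and $|X|^2=(X,X)$. For $|H|=h$ and $i\in H$, put
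\[
\ell_{H,i}=\E[\zeta_i\mid V_H]/t .
\]

Given all the other signs, the view depends on one sign of $\zeta_i$ only as a post-processing of $W\sim\mathcal N(\pm t/\sigma,1)$. The posterior mean of that sign given $W$ is $\tanh(tW/\sigma)$. Jensen's inequality and $|\tanh x|\le|x|$ now give
\[
|\ell_{H,i}|^2\le J:=\sigma^{-2}(1+t^2/\sigma^2).
\]
Since $Y_U$ is unbiased and is a function of $V_H$,
\begin{equation}\label{eq:unbiased}
(Y_U,\ell_{H,i})=\mathbf 1[i\in U],\qquad|Y_U|^2\le R/D+ut^2 .
\end{equation}

If $uh\le S$, place the members $i$ of $U$ in disjoint sets $H_i$ of size $h$. The vectors $\ell_{H_i,i}$ are orthogonal by Lemma~\ref{lem:orth}. Bessel's inequality gives $|Y_U|^2\ge u/J$, and we let $t\to0$.

Next suppose $uh>S$ and $u<S$. On the sets $U$ of size $u$, the $S$ functions $U\mapsto\mathbf 1[s\in U]$ are linearly independent. Let $U\mapsto\sum_{s\in U}Z_s$ be the least-squares projection of $U\mapsto Y_U$ onto their span. Projection commutes with taking inner products, so~\eqref{eq:unbiased} gives $(Z_s,\ell_{H,i})=\mathbf 1[s=i]$. Define
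\[
\alpha=\tfrac12\avg_{i\ne j}|Z_i-Z_j|^2,\qquad\beta=\tfrac1S\Big|\sum_sZ_s\Big|^2 .
\]
Expanding the square yields
\begin{equation}\label{eq:proj}
\avg_U|Y_U|^2\ge\avg_U\Big|\sum_{s\in U}Z_s\Big|^2=\frac uS(p\alpha+u\beta).
\end{equation}
With $\ell_H=\avg_{i\in H}\ell_{H,i}$, the variance decomposition within each $H$ gives
\begin{equation}\label{eq:split}
J\ge\avg_H|\ell_H|^2+\frac{h-1}{2h}\avg_{H,\,i\ne j\in H}|\ell_{H,i}-\ell_{H,j}|^2 .
\end{equation}
Because $(Z_i-Z_j,\ell_{H,i}-\ell_{H,j})=2$, the last average is at least $2/\alpha$ by Cauchy--Schwarz.

For the first average, put $\ell=\avg_H\ell_H$. From $(\sum_sZ_s,\ell)=1$ we get $|\ell|^2\ge1/(S\beta)$. When $h\le S/2$, the Kneser graph, which joins disjoint $h$-subsets of $[S]$, has least normalized eigenvalue $-h/(S-h)$~\cite{lovasz}. Averaging Lemma~\ref{lem:orth} over its edges gives
\[
0\ge|\ell|^2-\frac h{S-h}\big(\avg_H|\ell_H|^2-|\ell|^2\big).
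\]
Thus $\avg_H|\ell_H|^2\ge(S/h)|\ell|^2$, which is also true for $h=S$. Now~\eqref{eq:split} gives
\[
J\ge\frac{h-1}{h\alpha}+\frac1{h\beta}.
\]
Combining this with~\eqref{eq:cs}, \eqref{eq:unbiased} and~\eqref{eq:proj}, and letting $t\to0$, proves $R\ge D\sigma^2\Phi_h(u)$.

Finally, for $u=S$ we have $(Y_{[S]},\ell)=1$ and $|\ell|^2\le hJ/S$, so $R\ge D\sigma^2S/h$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Privacy follows from Theorem~\ref{thm:privacy}. The final projection does not increase the error and keeps its norm at most $2N$. Put $\varphi(x)=\min\{x^2,4N^2\}$, and for each instance define
\[
r=z-\sum_{s\in G\cap\mathcal A}e_s,\qquad\Omega=\max_{X\subseteq G,\ |X|\le b}\Big\|\sum_{s\in X}e_s\Big\|.
\]
Both are determined before any instance of the epoch is opened. There are at most $(eS/b)^b$ sets $X$, and in a fresh instance each satisfies $\E\exp(\|\sum_Xe_s\|^2/(4b\tau^2))\le2^{D/2}$. By Jensen's inequality,
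\begin{equation}\label{eq:omega}
\E\Omega^2\le\Omega_0^2:=4b\tau^2\big(D+b\log(eS/b)\big).
\end{equation}

\noindent\textbf{Typical epochs.} Let $\av'$ be the average over the unopened instances. Call $c_k$ and the pads $w_{ks}$ with $s\in G$ the \emph{early} vectors of dealer $k$. They are fixed before the signs are drawn. An epoch is \emph{typical} if the following hold.
\begin{itemize}
\item[(a)] All pads drawn by sites in $G$ have norm at most $L$. Also $\av\|e_s\|^2\le4D\tau^2$ for $s\in G$, and $|\av\ip{e_s}{e_{s'}}|\le\gamma$ for distinct $s,s'\in G$.
\item[(b)] If $x,x'$ are early vectors of dealers $k\ne l$, with norms at most $(S+1)L$ in all opened instances, then $|\av\xi_k\xi_l\ip x{x'}|\le\gamma$.
\item[(c)] $\av'\varphi(\|r\|)\le\av\varphi(\|r\|)+D\tau^2$.
\item[(d)] $\av'\varphi(\Omega)\le\Omega_0^2+D\tau^2$.
\end{itemize}

Condition on the earlier epochs. The choice of opened instances is independent of the signs and of everything else that precedes it.

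For (a), the norm bounds follow from~\eqref{eq:chernoff}. Each average of inner products has mean zero and variance $D\tau^4/M$, so it violates (a) with probability at most $S^8/M$.

For (b), condition also on the early vectors and on which instances are opened. The products $\xi_k\xi_l$ are still independent uniform signs. By Chebyshev's inequality, each condition fails with probability at most $(S+1)^4L^4/(M\gamma^2)\le(S+1)^{12}M^{-1/2}$.

For (c), condition on everything before the opening. The difference of the two averages is then an average of $M$ terms of size at most $4N^2$ with independent uniform signs. For (d), the $M$ terms are independent, lie in $[0,4N^2]$ and have mean at most $\Omega_0^2$. So each of (c) and (d) fails with probability at most $16N^4/(M\tau^4)$.

The numbers of conditions and of epochs are polynomial in $S$. Hence, for $M$ as in the theorem, all epochs are typical except with probability at most $\tau^2/N^2$. The exception contributes at most $4\tau^2$ to the mean squared error. From now on, assume that all epochs are typical.

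\noindent\textbf{Few correct holders are removed.} If R1 does not fire, the claimed pads and noise of a holder in $G$ are its true values. By (a), R3 never removes it. When R4 is reached, R2 and R3 have not fired, so all opened pads and $c_k$ have norm at most $(S+1)L$. By (a) and (b), every application of R4 then removes at least one holder in $B$, and so at most one in $G$. Therefore $|G\setminus\mathcal A|\le b$.

\noindent\textbf{The last epoch.} In an opened instance, \eqref{eq:z} holds identically for the claimed values. Hence
\[
r=\sum_{k\in\mathcal K}\xi_kg_k+\sum_{s\in B\cap\mathcal A}e_s .
\]
For $k\ne l$, expand $\av\xi_k\xi_l\ip{g_k}{g_l}$ using $g_k=c_k-\sum_sw_{ks}$. There are at most $(S+1)^2$ terms. The term with $\ip{c_k}{c_l}$ has size at most $\gamma$ by (b), and so do the others because R4 did not fire. Since R2 and R3 did not fire either,
\begin{align}
\av\|r\|^2&\le2\big(4SD\nu^2+S^2(S+1)^2\gamma\big)\notag\\
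&\quad+2\big(4bD\tau^2+S^2\gamma\big)\notag\\
&\le C(S/h+b)D\sigma^2.\label{eq:r}
\end{align}

\noindent\textbf{The online phase.} In the instance that is used, $\Lambda(U)\le\Lambda(G)\le bn+\Omega$. Both $U\setminus G$ and $G\setminus U$ have at most $b$ elements, so
\[
\Big\|\sum_{s\in U}y_s-\sum_{s\in G}y_s\Big\|\le2(bn+\Omega).
\]
Moreover, $\sum_{s\in G}y_s-z-a_G=\sum_{s\in G\setminus\mathcal A}e_s-r$ has norm at most $\Omega+\|r\|$. Whatever the faulty sites send, the squared error is thus at most
\[
3\varphi(\|r\|)+12b^2n^2+27\varphi(\Omega).
\]
The instance is picked uniformly after the last epoch has passed the audit. Averaging over this pick and applying (c), (d), \eqref{eq:omega} and~\eqref{eq:r} proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $R<\infty$ be the robust error and $\mu=2/\sigma\le1$. For a random vector write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

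\noindent\textbf{False inputs.} Let $b$ sites follow the protocol with all their records equal to the same unit vector. The output has the same law whether or not these sites count as faulty, while the two targets are $bn$ apart. Hence $R\ge b^2n^2/4$.

\noindent\textbf{A prior on the data.} For the other two terms we use the execution and the views of Appendix~\ref{app:drop}. Fix $\rho\in[1/(432N),1]$. Draw $\theta$ uniformly from $[-1,1]^D$ and put $\bar\theta=\theta/\sqrt D$. Given $\theta$, record $j$ is $\lambda_jx_j/\sqrt D$. Here $\lambda_j$ is Bernoulli$(\rho)$, the vector $x_j\in\{\pm1\}^D$ has independent coordinates and mean $\theta$, and all these variables are independent. Put $\zeta_j=\lambda_j(x_j-\theta)/\sqrt D$.

\begin{lemma}\label{lem:finger}
Let $|U|\ge S-b$ and $m=\rho n|U|$. If $R\le m^2/12$, then $\sum_j\E\ip{Y_U}{\zeta_j}\ge m/3$. Records held outside $U$ contribute zero to this sum.
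\end{lemma}
\begin{proof}
Given $\theta$, the output $Y_U$ is independent of the records outside $U$, which proves the last claim. Let $f_d(\theta)=\E[(Y_U)_d\mid\theta]$. Differentiating the product law gives
\[
(1-\theta_d^2)\frac{\partial f_d}{\partial\theta_d}=\E\Big[(Y_U)_d\sum_j\lambda_j(x_{jd}-\theta_d)\,\Big|\,\theta\Big].
\]
Integrate by parts in $\theta_d$ and sum over $d$. Since $\E\|\bar\theta\|^2=1/3$ and $\E[a_U\mid\theta]=m\bar\theta$,
\[
\sum_j\E\ip{Y_U}{\zeta_j}=2\E\ip{Y_U}{\bar\theta}\ge\frac{2m}3-2\sqrt{\frac R3}\ge\frac m3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
Let record $j$ be held in a set $H$ of at least $h$ sites, and put $\psi_j=\E[\zeta_j\mid\theta,V_H]$. Then $\E\|\psi_j\|^2\le3\rho^2\mu^2/D$.
\end{lemma}
\begin{proof}
A $\mu$-GDP pair has $\chi^2$-divergence at most $e^{\mu^2}-1\le2\mu^2$. So for the views $V,V'$ of two neighboring datasets and any $|f|\le4$, Definition~\ref{def:private} and Cauchy--Schwarz give
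\[
\E f(V)-\E f(V')\le\sqrt{2\mu^2\,\E f(V')^2}+8\eta .
\]
Let $V'$ be the view when record $j$ is resampled given $\theta$. Apply the inequality conditionally on $\theta$ and both datasets, with $f=\ip{\zeta_j}{\psi_j(\theta,\cdot)}$. This function vanishes unless $\lambda_j=1$.

Put $A=\E\|\psi_j\|^2$. Unconditionally, $\E f(V)=A$ and $\E f(V')=0$. Given $\theta$ and $\lambda_j=1$, the vector $\zeta_j$ is independent of $V'$ and has covariance at most $I/D$. So $\E[f(V')^2\mid\lambda_j=1]\le A/D$, and
\[
A\le\rho\sqrt{2\mu^2A/D}+8\rho\eta\le\frac A2+\frac{\rho^2\mu^2}D+8\rho\eta .
\]
The bounds on $\eta$ and $\rho$ give $16\eta\le\rho\mu^2/D$, and the lemma follows.
\end{proof}

\noindent\textbf{The collusion term.} Put $q=SD/(216h\mu^2)$ and $m=\min\{N,q\}$, and take $\rho=m/N$ and $U=[S]$. Suppose $R\le m^2/12$. Partition the sites into groups with sizes in $[h,2h)$, and define each $\psi_j$ using the group that holds record $j$. Lemma~\ref{lem:orth}, applied given $\theta$, and Lemma~\ref{lem:score} give
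\[
\E\Big\|\sum_j\psi_j\Big\|^2\le\sum_H(n|H|)^2\,\frac{3\rho^2\mu^2}D\le\frac{m^2}{36q}.
\]
Also $\|Y_U-m\bar\theta\|_{L^2}\le\sqrt R+\sqrt m$. By Lemma~\ref{lem:finger},
\[
\frac m3\le\E\Big\langle Y_U-m\bar\theta,\sum_j\psi_j\Big\rangle\le(\sqrt R+\sqrt m)\frac m{6\sqrt q},
\]
so $R\ge q$. In all cases, then, $R\ge\min\{m^2/12,q\}$. Since $q\ge1/216$, this is at least $c\min\{N^2,(S/h)D\sigma^2\}$.

\noindent\textbf{The dropout term.} Now put $q=D/(432\mu^2)$, $\rho=\min\{1,q/n\}$ and $m=\rho n(S-b)$, and suppose $R\le m^2/12$. Independently of the execution, choose $b$ disjoint ordered pairs of sites $(i_k,i'_k)$ uniformly, together with uniform signs $\kappa_k$. Form $U$ by dropping $i'_k$ if $\kappa_k=1$ and $i_k$ otherwise. Let
\[
W_k=\E_\kappa[\kappa_kY_U],
\]
where only the signs are averaged. For fixed pairs, $W_k$ is a function of the aggregator's view.

Given $\kappa_k=1$, the set $U$ is uniform and $i_k$ is uniform in it. Given $\kappa_k=-1$, we have $i_k\notin U$. Lemma~\ref{lem:finger}, and then Lemma~\ref{lem:score} with $H=[S]$, therefore give
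\[
\frac{\rho n}6\le\E\sum_{j\text{ at }i_k}\ip{W_k}{\zeta_j}\le n\|W_k\|_{L^2}\sqrt{\frac{3\rho^2\mu^2}D}.
\]
So $\|W_k\|_{L^2}\ge2\sqrt q$. On the other hand, $\E_\kappa[\kappa_ka_U]=(a_{i_k}-a_{i'_k})/2$ has $L^2$ norm at most $\sqrt{\rho n}\le\sqrt q$. Bessel's inequality for the signs now yields
\[
R\ge\sum_{k=1}^b\big\|\E_\kappa[\kappa_k(Y_U-a_U)]\big\|_{L^2}^2\ge bq .
\]
In all cases, then, $R\ge\min\{m^2/12,bq\}$. Since $m\ge\frac12\min\{N,Sq\}$ and $q\ge1/432$, this is at least $c\min\{N^2,bD\sigma^2\}$.

Taking the largest of the three bounds proves the theorem.\hfill$\square$

\end{document}
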